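\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\operatorname{\mathbf E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\large On Replacing a Set of Means and Covariance Matrices by a Single Pair\\
in Minimax Detection of Gaussian Sequences}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
White Gaussian noise is tested against a Gaussian sequence whose mean and
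covariance matrix lie in a given set. Burnashev asked when this set can be
replaced by one of its elements without changing the exponent of the miss
probability. He stated that this holds exactly for the subsets of one explicit
maximal set. We show that his condition is sufficient but not necessary, and
that no largest set exists when the exponent is positive and finite. We give a
necessary and sufficient condition, and we find explicitly the maximal set for
the likelihood ratio detector. The main tool is a non-asymptotic Stein lemma for
an arbitrary set of Gaussian alternatives with covariance matrices bounded
below. It does not involve the dimension, and its constants are best possible.
\end{abstract}

\section{Introduction and the Main Results}

\subsection{Problem Setting}

By a \emph{pair} $G=(b,V)$ we mean a vector $b\in\R^n$ together with a positive
definite $n\times n$ matrix $V$. Given a nonempty set of pairs $\cF$ and an
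observation $y\in\R^n$, we test
\begin{equation}\label{model}
\mathcal H_0\colon\ y\sim P=\cN(0,I_n),\qquad
\mathcal H_1\colon\ y\sim Q_G=\cN(b,V),\quad G=(b,V)\in\cF .
\end{equation}
A detector is a Borel set $\cD\subseteq\R^n$ on which $\mathcal H_0$ is accepted.
At false alarm probability $\alpha\in(0,1)$, the minimax miss probability is
\[
\beta(\alpha,\cF)=\inf_{\cD:\ P(\cD)\ge1-\alpha}\ \sup_{G\in\cF}Q_G(\cD).
\]

Let $p$ and $q_G$ be the densities of $P$ and $Q_G$, and put $r_G=\ln(p/q_G)$.
For functions on $\R^n$, the symbols $\E$ and $\Var$ without an index refer to
$P$. We write $|V|$ for the determinant, $\|\cdot\|$ for the Euclidean and
operator norms, and $D(\cdot\|\cdot)$ for the Kullback--Leibler divergence. The
letters $\xi,\xi_i$ denote independent standard normal variables, and $\Phi$ is
their distribution function.

For a single pair $F=(a,M)\neq(0,I_n)$, the value
$\beta(\alpha,F)=\beta(\alpha,\{F\})$ is attained by the likelihood ratio (LR)
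detector
\begin{equation}\label{LR}
\cD_{\rm LR}(F,\alpha)=\{r_F\ge\gamma\},\qquad\text{where}\quad
P\{r_F<\gamma\}=\alpha .
\end{equation}

\begin{definition}
Let $F_n=(a_n,M_n)$ be a sequence of pairs. A sequence of sets $\cF_n\ni F_n$ is
\emph{$\alpha$-replaceable} (by $F_n$) if
\[
\ln\beta(\alpha,\cF_n)=\ln\beta(\alpha,F_n)+o(n).
\]
It is \emph{LR-replaceable} at level $\alpha$ if the detector \eqref{LR} achieves
this, that is, if
\[
\ln\sup_{G\in\cF_n}Q_G(\cD_{\rm LR}(F_n,\alpha))=\ln\beta(\alpha,F_n)+o(n).
\]
\end{definition}

Zhang and Poor \cite{ZP} gave a sufficient ``dominance'' condition for
replaceability of a set of stationary signals. Burnashev asked for the largest
replaceable set, first for zero means \cite{B21} and then in general \cite{B22}.
Theorem~1 of \cite{B22} states that the largest replaceable set and the largest
LR-replaceable set both equal
\begin{equation}\label{F0}
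\cF_0(F_n)=\Bigl\{G:\ \E\frac{q_G}{q_{F_n}}\le e^{o(n)}\Bigr\}.
\end{equation}
Here and below, inclusion of $\cF_n$ in such a set means that the defining
inequality holds uniformly over $G\in\cF_n$.

The ``inner bound'' of that theorem is correct: subsets of \eqref{F0} are
replaceable. The ``outer bound'' is not. For instance, let $\|a\|^2=n$,
$F_n=(a,I_n)$ and $G=(2a,4I_n)$. With $z=\Phi^{-1}(\alpha)$, the miss
probabilities of the detector \eqref{LR} under $F_n$ and $G$ are
\begin{equation}\label{counter}
\Phi(-\sqrt n-z)\quad\text{and}\quad\Phi(-\sqrt n-z/2),
\qquad\text{while}\quad \E\frac{q_G}{q_{F_n}}=e^{n/2}.
\end{equation}
The two exponents agree, although $G$ is far outside \eqref{F0}. The gap in the
proof is in \cite[(47)--(51)]{B22}: an inequality between exponents, which holds
at best up to an additive $o(n)$, is in effect differentiated at zero with
respect to a mixing weight.

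In this paper we describe both the replaceable and the LR-replaceable sets. The
description uses mixtures.

\begin{definition}
A \emph{prior} on $\cF$ is a probability distribution $\pi$ with finite support
in $\cF$. Let $Q_\pi$ be the measure with density $q_\pi=\sum_G\pi(G)q_G$, and put
\[
D(\cF)=\inf_\pi D(P\|Q_\pi),\qquad
L(\cF)=\max\Bigl\{1,\ \sup_{(b,V)\in\cF}\|V^{-1}\|\Bigr\}.
\]
For a single pair we write $D(F)$ and $L(F)$.
\end{definition}

If the alternative is a signal added to independent noise $\cN(0,I_n)$, then
$L(\cF)=1$. In an orthonormal basis in which
$M^{-1}=\operatorname{diag}(l_1,\dots,l_n)$, we have
\begin{equation}\label{var}
\begin{gathered}
D(F)=\E r_F=\frac12\sum_{i=1}^n\bigl(l_i-1-\ln l_i+l_ia_i^2\bigr),\\
\Var r_F=\sum_{i=1}^n\Bigl(\frac{(l_i-1)^2}{2}+l_i^2a_i^2\Bigr)\le 2L(F)D(F).
\end{gathered}
\end{equation}
The inequality follows from $l-1-\ln l\ge(l-1)^2/(2\max\{1,l\})$.

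\subsection{Assumptions}

The first assumption concerns only the pair $F_n$.

\medskip
{\bf I.} $L(F_n)=o(n)$ and $D(F_n)=O(n)$.
\medskip

The bound on $D(F_n)$ says that the exponent of $\beta(\alpha,F_n)$ is finite
(see \eqref{simple} below). The second assumption concerns the set $\cF_n$ and is
used only where stated.

\medskip
{\bf II.} $L(\cF_n)=o(n)$.
\medskip

In \cite{B22} the eigenvalues $\lambda_i$ of all the covariance matrices are
required to satisfy $\sum_i|1/\lambda_i-1|^{1+\delta}=O(n)$ uniformly, for some
$\delta>0$. This gives $L(\cF_n)=O(n^{1/(1+\delta)})$ and is stronger than II. We
do not need the existence of any spectral limits.

\subsection{Main results}

For $F\in\cF$ put
\begin{equation}\label{Delta}
\Delta(\cF,F)=\sup_\pi\E\ln\frac{q_\pi}{q_F}=D(F)-D(\cF)\ge0 .
\end{equation}

\begin{theorem}\label{T1}
{\rm 1)} Under assumption {\rm I}, the following are equivalent for any sets
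$\cF_n\ni F_n$:
\begin{itemize}
\item[\rm(a)] $\cF_n$ is $\alpha$-replaceable for every $\alpha\in(0,1)$;
\item[\rm(b)] $\Delta(\cF_n,F_n)=o(n)$;
\item[\rm(c)] there are measurable functions $g_n>0$ with $\int g_n\le1$ such that
\[
\E\ln\frac{p}{g_n}\ge D(F_n)-o(n)\qquad\text{and}\qquad
\cF_n\subseteq\Bigl\{G:\ \E\frac{q_G}{g_n}\le e^{o(n)}\Bigr\}.
\]
\end{itemize}

{\rm 2)} For every $n$, every $\alpha\in(0,1)$, and every set $\cF\ni F$ with
$L=L(\cF)<\infty$,
\begin{equation}\label{loss}
\Bigl|\ln\frac{\beta(\alpha,\cF)}{\beta(\alpha,F)}-\Delta(\cF,F)\Bigr|
\le\sqrt{8L\ell D(F)}+L\ell,\qquad \ell=\ln\frac1{\alpha(1-\alpha)} .
\end{equation}
Consequently, under assumptions {\rm I} and {\rm II}, each of {\rm(a)--(c)} is
equivalent to $\alpha$-replaceability for any one fixed $\alpha$.
\end{theorem}

\begin{remark}
The inclusion $\cF_n\subseteq\cF_0(F_n)$ can be written as
$\sup_\pi\ln\E(q_\pi/q_{F_n})=o(n)$. So the exact condition (b) is obtained from
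it by interchanging $\ln$ and $\E$. The set \eqref{F0} is the case $g_n=q_{F_n}$
of (c). Formula \eqref{loss} also gives the loss in the exponent when the set is
not replaceable, and it allows $\alpha$ to depend on $n$ as long as
$L\ell=o(n)$. The last assertion of the theorem fails if II is weakened to
$L(\cF_n)\le\eps n$, for any $\eps>0$ (see \S\,4.4).
\end{remark}

Whether a set is replaceable depends on the set as a whole, and cannot be decided
one element at a time.

\begin{corollary}\label{C1}
Let assumption {\rm I} hold, and fix $\alpha\in(0,1)$.

{\rm 1)} Let $\cF_n\ni F_n$ consist of $N_n\ge2$ pairs, where
$L(\cF_n)\ln N_n=o(n)$. Then $\cF_n$ is $\alpha$-replaceable if and only if
$\min_{G\in\cF_n}D(G)\ge D(F_n)-o(n)$.

{\rm 2)} Let $\rho_n=2D(F_n)/n$ be bounded away from zero, and put
\[
\cS_n=\bigl\{(b,I_n):\ b\in\{-\sqrt{\rho_n},\sqrt{\rho_n}\}^n\bigr\}.
\]
Then $\{F_n,G_n\}$ is $\alpha$-replaceable for any $G_n\in\cS_n$. However, there
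is $c>0$ such that every $\alpha$-replaceable $\cF_n$ contains at most a fraction
$e^{-cn}$ of $\cS_n$ for large $n$. In particular, there is no largest
$\alpha$-replaceable sequence of sets.
\end{corollary}

For the LR detector a maximal set does exist. For $F=(a,M)$, $G=(b,V)$ and
$s\ge0$, put
\[
\begin{gathered}
B_s=V^{-1}+s(I_n-M^{-1}),\qquad d_s=V^{-1}b-sM^{-1}a,\\
K_s=(b,V^{-1}b)-s(a,M^{-1}a)-(d_s,B_s^{-1}d_s),\qquad
f_s(G)=\frac{|M|^s e^{-K_s}}{|V|\,|B_s|}.
\end{gathered}
\]
If $B_s$ is not positive definite, put $f_s(G)=\infty$. With the threshold
$\gamma$ from \eqref{LR}, let
\begin{equation}\label{J}
J(G)=\sup_{s\ge0}\Bigl[s\gamma-\frac12\ln f_s(G)\Bigr].
\end{equation}

\begin{theorem}\label{T2}
There is an absolute constant $C$ such that, for all $n$, $\alpha$,
$F\ne(0,I_n)$ and $G$,
\begin{equation}\label{LRbound}
J(G)\le-\ln Q_G(\cD_{\rm LR}(F,\alpha))\le J(G)+2\ln(1+J(G))+C .
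\end{equation}
If the pairs $F_n\ne(0,I_n)$ satisfy assumption {\rm I}, then $\cF_n\ni F_n$ is
LR-replaceable at level $\alpha$ if and only if it is contained in
\begin{equation}\label{FLR}
\cF^{\rm LR}(F_n)=\Bigl\{G:\ \inf_{s\ge0}e^{2(1-s)\gamma}f_s(G)\le e^{o(n)}\Bigr\}.
\end{equation}
\end{theorem}

\begin{remark}
The function $f_1$ is the function $f$ of \cite{B22}, and fixing $s=1$ in
\eqref{FLR} gives \eqref{F0}. Thus
\[
\cF_n\subseteq\cF_0(F_n)\ \Longrightarrow\ \cF_n\text{ is LR-replaceable}\
\Longrightarrow\ \cF_n\text{ is $\alpha$-replaceable}.
\]
Neither implication can be reversed (\S\,4.2). The first cannot be reversed even
for convex sets with zero means (\S\,4.3).
\end{remark}

Section~2 contains a non-asymptotic Stein lemma for the model \eqref{model}
(Theorem~\ref{T3}). The results above are proved in \S\,3, and \S\,4 is devoted
to examples. Two technical lemmas are proved in the Appendix.

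\section{Auxiliary Theorem}

\begin{theorem}\label{T3}
For every $n$, every $\alpha\in(0,1)$, and every set of pairs $\cF$ with
$L=L(\cF)<\infty$,
\begin{equation}\label{Stein}
-\sqrt{L\ln\frac1\alpha}\ \le\ \sqrt{\ln\frac1{\beta(\alpha,\cF)}}-\sqrt{D(\cF)}\
\le\ \sqrt{L\ln\frac1{1-\alpha}}\,.
\end{equation}
\end{theorem}

For each $L\ge1$, the factor $\sqrt L$ is best possible in both bounds
(see \S\,4.1).

Composite versions of Stein's lemma are known for i.i.d.\ and adversarially
chosen observations \cite{BHLP,DS,MSW,VE}. It is also known that the composite
exponent may be smaller than every individual one \cite{MSW}. In
Theorem~\ref{T3} the set $\cF$ need not have any product structure or symmetry.
Their role is played by the following triangle inequality.

\begin{lemma}\label{L1}
Let $L\ge1$, and let $Q$ be a probability measure with a density $q>0$ such that
$\ln q(x)+L\|x\|^2/2$ is convex. Then, for every probability measure $R$ with
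$D(R\|P)<\infty$,
\begin{equation}\label{triangle}
\Bigl|\sqrt{D(R\|Q)}-\sqrt{D(P\|Q)}\Bigr|\le\sqrt{L\,D(R\|P)} .
\end{equation}
This applies to $Q=Q_\pi$ for any prior on a set $\cF$ with $L(\cF)\le L$.
\end{lemma}

The proof rescales a drift added to Brownian motion. Chen \cite{Chen} used this
device to show that $\lambda^{-1}\ln\E e^{\lambda\varphi}$ is convex in $\lambda$
when $\varphi$ is convex. For $L=1$ the function $\varphi=\ln(q/p)$ is convex,
and \eqref{triangle} is essentially the dual form of a consequence of his
theorem. For $L>1$ this function need not be convex. Deviation inequalities for
such semi-convex functions were studied in \cite{EL,GMRS}, in \cite{EL} by
perturbing the same drift. A relaxed triangle inequality for three Gaussian
measures is given in \cite{Xiao}; it does not cover mixtures.

\begin{proof}
We use two facts that go back to F\"ollmer; see \cite[Proposition~1, Theorem~2
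and Lemma~10]{Lehec}.
\begin{itemize}
\item[(A)] Let $W$ be a standard Brownian motion in $\R^n$ on a filtered
probability space, and let $u$ be an adapted process with
$\E\int_0^1\|u_\tau\|^2d\tau<\infty$. Then the law $R$ of
$W_1+\int_0^1u_\tau\,d\tau$ satisfies
$D(R\|P)\le\frac12\E\int_0^1\|u_\tau\|^2d\tau$.
\item[(B)] Every $R$ with $D(R\|P)<\infty$ has such a representation, on a
suitable space, for which equality holds.
\end{itemize}

Put $r=\ln(p/q)$. By assumption, $r(x)-(L-1)\|x\|^2/2$ is concave. For each $x$
there is a vector $m$ with $q(x+y)\ge q(x)e^{(m,y)-L\|y\|^2/2}$ for all $y$.
Taking $x=0$ bounds $q$ from below, and integrating in $y$ gives
$q\le(L/2\pi)^{n/2}$. Hence $|r(x)|=O(1+\|x\|^2)$.

Let $h=D(R\|P)$. Take $W$ and $u$ from (B), and put $U=\int_0^1u_\tau\,d\tau$.
Then $\E\|U\|^2\le2h$. Consider the finite function
\[
\psi(t)=t^2h+\E\,r(W_1+tU),\qquad t\in\R .
\]
We have $\psi(0)=D(P\|Q)$ and $\psi(1)=D(R\|Q)$. Let $R_t$ be the law of
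$W_1+tU$. By (A) applied to the process $tu$,
\[
\psi(t)\ge D(R_t\|P)+\int r\,dR_t=D(R_t\|Q)\ge0\qquad\text{for all }t\in\R .
\]
The function $\psi(t)-t^2\bigl[h+\frac{L-1}2\E\|U\|^2\bigr]$ is concave, and the
expression in brackets is at most $Lh$. Hence $\psi(t)-Lht^2$ is concave.
Therefore, for each $t_0$ there is a number $k$ such that
\[
0\le\psi(t_0+t)\le\psi(t_0)+kt+Lht^2\qquad\text{for all }t\in\R .
\]
Since the right-hand side is never negative, $k^2\le4Lh\,\psi(t_0)$. It follows
that
\[
\sqrt{\psi(t_0+t)}\le\sqrt{\psi(t_0)}+|t|\sqrt{Lh}.
\]
The choices $(t_0,t)=(0,1)$ and $(1,-1)$ give \eqref{triangle}.

Finally, $q_G(x)e^{L\|x\|^2/2}$ is log-convex when $\|V^{-1}\|\le L$, and a sum
of log-convex functions is log-convex by H\"older's inequality. This proves the
last assertion.
\end{proof}

The next lemma supplies the detectors, and it is known. Part 1) is Li's reverse
information projection \cite{Li}; see also \cite{LRR}. Part 2) is its R\'enyi
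analogue, used for testing in \cite{VE}. The Appendix gives a proof in the form
that we need.

\begin{lemma}\label{L2}
Let $\cF$ be any nonempty set of pairs.

{\rm 1)} There is a function $g>0$ with $\int g\le1$ such that
$\E\ln(p/g)=D(\cF)$ and $\E(q_G/g)\le1$ for all $G\in\cF$.

{\rm 2)} Let $0<s<1$ and $Z=\sup_\pi\E(q_\pi/p)^s$. There is a function $g>0$
such that $\E(g/p)^s=Z$ and $\int q_G\,(p/g)^{1-s}\le Z$ for all $G\in\cF$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $P(\cD)\ge1-\alpha$ and $R=P(\,\cdot\mid\cD)$. Then
$D(R\|P)\le\ln\frac1{1-\alpha}$ and $R(\cD)=1$. For any prior $\pi$, the data
processing inequality and Lemma~\ref{L1} give
\[
-\ln\sup_{G\in\cF}Q_G(\cD)\le-\ln Q_\pi(\cD)\le D(R\|Q_\pi)
\le\Bigl(\sqrt{D(P\|Q_\pi)}+\sqrt{L\ln\tfrac1{1-\alpha}}\,\Bigr)^2 .
\]
This proves the upper bound in \eqref{Stein}.

For the lower bound, write $D=D(\cF)$ and $h=\ln(1/\alpha)$. We may assume that
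$D>Lh$. Put
\[
\tau=\sqrt{LD/h}-L>0,\qquad s=\frac1{1+\tau},\qquad\text{so that}\quad
\tau=\frac{1-s}{s}.
\]
For a prior $\pi$, let $Z_\pi=\int p^{1-s}q_\pi^s$, and let $R$ have density
$p^{1-s}q_\pi^s/Z_\pi$. This measure has finite second moments, so
$v=\sqrt{D(R\|P)}$ and $w=\sqrt{D(R\|Q_\pi)}$ are finite. By the definition of
$R$, we have $(1-s)v^2+sw^2=-\ln Z_\pi$. Lemma~\ref{L1} and the Cauchy--Schwarz
inequality give
\[
D\le(w+\sqrt L\,v)^2\le\Bigl(1+\frac L\tau\Bigr)(w^2+\tau v^2)
=\Bigl(1+\frac L\tau\Bigr)\frac1s\ln\frac1{Z_\pi}.
\]
Hence $Z=\sup_\pi Z_\pi$ satisfies $s^{-1}\ln(1/Z)\ge\tau D/(\tau+L)$.

Take $g$ from part 2) of Lemma~\ref{L2}. Define $t$ by $e^{st}Z=\alpha$, and put
$\cD=\{\ln(p/g)\ge t\}$. By Markov's inequality, $P(\cD^c)\le e^{st}Z=\alpha$ and
$Q_G(\cD)\le e^{-(1-s)t}Z$ for all $G\in\cF$. Therefore
\[
\ln\frac1{\beta(\alpha,\cF)}\ge(1-s)t+\ln\frac1Z=\frac1s\ln\frac1Z-\tau h
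\ge\frac{\tau D}{\tau+L}-\tau h=\bigl(\sqrt D-\sqrt{Lh}\,\bigr)^2 .\qedhere
\]
\end{proof}

Lemma~\ref{L1} also controls $D(\cF)$ for unions of sets.

\begin{lemma}\label{L3}
If $\cF=\cF^{(1)}\cup\dots\cup\cF^{(N)}$ and $L=L(\cF)<\infty$, then
\begin{equation}\label{union}
\sqrt{D(\cF)}\ge\min_j\sqrt{D(\cF^{(j)})}-\sqrt{L\ln N}.
\end{equation}
\end{lemma}

\begin{proof}
Write a mixture $Q$ over $\cF$ as $Q=\sum_jw_jQ_j$, where $Q_j$ is a mixture over
$\cF^{(j)}$, and omit the terms with $w_j=0$. Let $q,q_j$ be the densities. Put
$v_j=\E(w_jq_j/q)$, so that $\sum_jv_j=1$, and let $R_j$ have density
$p\,w_jq_j/(v_jq)$. Since $dR_j/dP\le1/v_j$,
\[
\sum_jv_jD(R_j\|P)\le\sum_jv_j\ln\frac1{v_j}\le\ln N .
\]
Since $\sum_jv_jR_j=P$,
\[
\sum_jv_jD(R_j\|Q_j)=D(P\|Q)-\sum_jv_j\ln\frac{v_j}{w_j}\le D(P\|Q).
\]
By Lemma~\ref{L1},
$\sqrt{D(\cF^{(j)})}\le\sqrt{D(R_j\|Q_j)}+\sqrt{L\,D(R_j\|P)}$. Average these
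inequalities with the weights $v_j$, use the concavity of the square root, and
take the infimum over $Q$.
\end{proof}

\section{Proofs of Theorems 1 and 2}

Under assumption I, Theorem~\ref{T3} and \eqref{var} give, for each fixed
$\alpha$,
\begin{equation}\label{simple}
-\ln\beta(\alpha,F_n)=D(F_n)+o(n),\qquad \E|r_{F_n}-D(F_n)|=o(n),\qquad
\gamma=D(F_n)+o(n).
\end{equation}

\subsection{``Inner bound'': sufficiency in Theorem 1}

Part 1) of Lemma~\ref{L2} shows that (b) implies (c). Suppose that (c) holds, and
let $\eps_n=o(n)$ be a nonnegative bound for both remainder terms in it. Put
$Y=\ln(q_{F_n}/g_n)-\eps_n$. Since $F_n\in\cF_n$, we have
$\E Y_+\le\E e^Y\le1$. Also $\E Y\ge-2\eps_n$. Hence
$\E|Y|\le2+2\eps_n=o(n)$. Since $\ln(p/g_n)=r_{F_n}+Y+\eps_n$, it follows from
\eqref{simple} that
\[
\E\bigl|\ln(p/g_n)-D(F_n)\bigr|=o(n).
\]
For $\delta>0$, the detector $\cD=\{\ln(p/g_n)\ge D(F_n)-\delta n\}$ therefore
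has $P(\cD)\to1$. For all $G\in\cF_n$,
\[
Q_G(\cD)\le e^{-D(F_n)+\delta n}\int q_G\,\frac p{g_n}
\le e^{-D(F_n)+\delta n+\eps_n}.
\]
As $\delta$ is arbitrary and $\beta(\alpha,\cF_n)\ge\beta(\alpha,F_n)$, this and
\eqref{simple} give (a).

\subsection{``Outer bound'': necessity in Theorem 1, and the estimate
\eqref{loss}}

For any detector $\cD$ and prior $\pi$, the data processing inequality gives
$D(P\|Q_\pi)\ge-P(\cD)\ln Q_\pi(\cD)-\ln2$. If (a) holds, then for every $\alpha$
\[
D(\cF_n)\ge-(1-\alpha)\ln\beta(\alpha,\cF_n)-\ln2=(1-\alpha)D(F_n)-o(n).
\]
Since $D(F_n)=O(n)$ and $\alpha$ is arbitrarily small, (b) follows. This proves
part 1).

That argument does not work for a single $\alpha$, and here we need the full
strength of Theorem~\ref{T3}. Put $u=\sqrt{L\ln(1/\alpha)}$ and
$v=\sqrt{L\ln(1/(1-\alpha))}$. We have $(x-u)_+^2\ge x^2-2ux$ for $x\ge0$, and
$D(\cF)\le D(F)$. So by \eqref{Stein} the two numbers
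\[
-\ln\beta(\alpha,F)-D(F)\qquad\text{and}\qquad-\ln\beta(\alpha,\cF)-D(\cF)
\]
both lie in the interval $\bigl[-2u\sqrt{D(F)},\ 2v\sqrt{D(F)}+v^2\bigr]$. Their
difference is the expression under the modulus in \eqref{loss}. Since
$(u+v)^2\le2L\ell$ and $v^2\le L\ell$, we obtain \eqref{loss}. Under assumptions
I and II its right-hand side is $o(n)$. Theorem~\ref{T1} is proved.\qed

\subsection{The LR detector}

Completing the square in a Gaussian integral gives
\begin{equation}\label{mgf}
\int q_G\,e^{sr_F}=f_s(G)^{1/2},\qquad s\ge0,
\end{equation}
including the case $f_s(G)=\infty$. Thus $J(G)$ is the Chernoff exponent of a
mismatched LR test; see \cite{BG} for such exponents in the i.i.d.\ case. We need
the Chernoff bound to be tight uniformly over all pairs $G$. This is provided by
the following lemma, proved in the Appendix.

\begin{lemma}\label{L4}
Let $Q$ be a nondegenerate Gaussian measure on $\R^n$. Let $r$ be a nonconstant
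polynomial of degree at most two with $Q\{r>\gamma\}>0$, and put
$J=\sup_{s\ge0}[s\gamma-\ln\E_Qe^{sr}]$. Then, with an absolute constant $c>0$,
\[
c\,(1+J)^{-2}e^{-J}\le Q\{r\ge\gamma\}\le e^{-J}.
\]
\end{lemma}

The measures $Q_G$ and $P$ are equivalent, and $P\{r_F>\gamma\}=1-\alpha>0$. So
Lemma~\ref{L4} and \eqref{mgf} give \eqref{LRbound}.

Put $J_n=\inf_{G\in\cF_n}J(G)$. Since $F_n\in\cF_n$, we have
$0\le J_n\le-\ln\beta(\alpha,F_n)=O(n)$. By \eqref{LRbound},
\[
-\ln\sup_{G\in\cF_n}Q_G(\cD_{\rm LR}(F_n,\alpha))=J_n+O(\ln n).
\]
In view of \eqref{simple}, $\cF_n$ is LR-replaceable if and only if
$J_n\ge\gamma-o(n)$. By \eqref{J}, this is the inclusion of $\cF_n$ in
\eqref{FLR}. Theorem~\ref{T2} is proved.\qed

\subsection{Proof of Corollary 1}

In part 1), assumption II holds and $\min_GD(G)\le D(F_n)=O(n)$. Applying
\eqref{union} to one-element sets gives $D(\cF_n)=\min_GD(G)-o(n)$. The claim now
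follows from Theorem~\ref{T1}.

In part 2), every $G\in\cS_n$ has $D(G)=D(F_n)$, so $\{F_n,G_n\}$ is
$\alpha$-replaceable by part 1). For the uniform prior on $\cS_n$ we have
$q_\pi(x)/p(x)=\prod_ie^{-\rho_n/2}\cosh(\sqrt{\rho_n}\,x_i)$. Therefore
$D(\cS_n)\le D(F_n)-n\E\ln\cosh(\sqrt{\rho_n}\,\xi)$. Since $\rho_n$ stays in a
compact subset of $(0,\infty)$, there is $c_1>0$ such that
\begin{equation}\label{cube}
\sqrt{D(\cS_n)}\le\sqrt{D(F_n)}-c_1\sqrt n .
\end{equation}

Let $\cF_n$ be $\alpha$-replaceable, and put $\cT_n=\cF_n\cap\cS_n$. Let $\cT_n$
have $\theta_n2^n$ elements; we only need to consider those $n$ with
$\theta_n>0$. The set $\cT_n\cup\{F_n\}$ is $\alpha$-replaceable and satisfies
II. By Theorem~\ref{T1}, $D(\cT_n)\ge D(F_n)-o(n)$.

Changing the signs of some coordinates preserves $P$, and hence the value
$D(\cT_n)$. Apply $N=\lceil n/\theta_n\rceil$ independent uniformly random sign
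changes to $\cT_n$. The resulting sets fail to cover $\cS_n$ with probability at
most $2^n(1-\theta_n)^N<1$, so some choice covers it. By \eqref{union} and
\eqref{cube}, $\sqrt{\ln N}\ge(c_1-o(1))\sqrt n$. Thus
$\theta_n\le e^{-c_1^2n/2}$ for large $n$.

Finally, take $G_n\in\cS_n\setminus\cF_n$. Then $\{F_n,G_n\}$ is
$\alpha$-replaceable and is not contained in $\cF_n$.\qed

\section{Examples. Particular cases}

\subsection{Known mean and known covariance matrix}

We show that the constants in Theorem~\ref{T3} are best possible. Let $n=1$ and
$F=(a,1/L)$, where $L\ge1$ and $\alpha$ are fixed and $a\to\infty$. Then
$D(F)\sim La^2/2$ and
\[
r_F(\xi)-D(F)=-La\xi+(L-1)(\xi^2-1)/2 .
\]
Hence $\gamma=D(F)+La\,\Phi^{-1}(\alpha)+o(a)$. For every $\eps>0$,
\[
e^{-\gamma-\eps a}\,P\{\gamma\le r_F\le\gamma+\eps a\}\le\beta(\alpha,F)
\le e^{-\gamma},
\]
and the probability on the left has a positive limit. So
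$-\ln\beta(\alpha,F)=\gamma+o(a)$, and
\[
\sqrt{-\ln\beta(\alpha,F)}-\sqrt{D(F)}\ \longrightarrow\
\sqrt{L/2}\;\Phi^{-1}(\alpha).
\]
This limit is asymptotic to the left-hand side of \eqref{Stein} as $\alpha\to0$,
and to the right-hand side as $\alpha\to1$.

\subsection{Unknown mean and unknown covariance matrix}

Let $F_n=(a,I_n)$ with $\|a\|^2=n$. Then
$\gamma=n/2+\sqrt n\,\Phi^{-1}(\alpha)$, and
\[
\ln f_s(G)=sn-2s(a,b)+s^2(a,Va),\qquad
J(G)=\frac{\bigl((a,b)+\sqrt n\,\Phi^{-1}(\alpha)\bigr)_+^2}{2(a,Va)} .
\]
Consider pairs with $(a,b)=\mu n$ and $(a,Va)=\nu n$, where $\mu$ and $\nu>0$ are
fixed. They belong to $\cF_0(F_n)$ if and only if $\mu\ge(1+\nu)/2$. They belong
to $\cF^{\rm LR}(F_n)$ if and only if $\mu\ge\sqrt\nu$. The two conditions
coincide only for $\nu=1$, and \eqref{counter} is the case $\mu=2$, $\nu=4$. The
set $\{(a,I_n),(-a,I_n)\}$ is not LR-replaceable, but it is $\alpha$-replaceable
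by Corollary~\ref{C1}.

There is one natural case in which the condition of \cite{B22} is exact. Let
$\Theta$ be a set of one-dimensional pairs, and let $\theta_0\in\Theta$. Let
$\cF_n=\Theta^n$ consist of the laws with independent coordinates, each governed
by some $\theta_i\in\Theta$, and let $F_n=(\theta_0,\dots,\theta_0)$. This is an
arbitrarily varying source; cf.\ \cite{BHLP}. Product priors give
$D(\cF_n)\le nD(\Theta)$. If $g$ is the function from part 1) of Lemma~\ref{L2}
for $\Theta$, then $\E(q_G/g^{\otimes n})\le1$ on $\cF_n$, and Jensen's
inequality gives $D(\cF_n)\ge nD(\Theta)$. So (b) means that
$D(\Theta)=D(\theta_0)$. By Jensen's inequality and the last step in the proof of
Lemma~\ref{L2}, this holds if and only if $\E(q_\theta/q_{\theta_0})\le1$ on
$\Theta$, that is, if and only if $\cF_n\subseteq\cF_0(F_n)$.

\subsection{Known mean and unknown covariance matrix}

Let all means be zero, as in \cite{B21,ZP}.

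\emph{A convex set.} Let $n$ be even and $F_n=(0,2I_n)$. For $0\le t<2$, let
$G_t=(0,V_t)$, where $V_t$ is diagonal with $n/2$ entries $2-t$ and $n/2$ entries
$2+4t/3$. Then $f_s(G_t)=2^{sn}/|I_n+sV_t/2|$ and
$\gamma=\frac n2(\ln2-\frac12)+o(n)$. For fixed $s$, uniformly in $t$,
\[
\begin{gathered}
\ln\bigl[e^{2(1-s)\gamma}f_s(G_t)\bigr]=-\frac n2H(s,t)+o(n),\\
H(s,t)=\ln\frac{(1+s-st/2)(1+s+2st/3)}4+1-s .
\end{gathered}
\]
We have $H(1,t)=\ln[1+t(1-t)/12]$ and $\partial_sH(1,1)=-1/24$. Hence there are
$s_0<1$ and $t_0>1$ such that $H(s_0,t)\ge0$ on $[1,t_0]$. Using $s=1$ for
$t\le1$ and $s=s_0$ for $t>1$, we see that the segment
$\{G_t:\ 0\le t\le t_0\}$ is LR-replaceable. It is not contained in $\cF_0(F_n)$,
since $H(1,t_0)<0$.

\emph{Stationary signals in white noise.} Let $\mathcal U$ be a set of spectral
densities on $[-\pi,\pi]$, each of them bounded. Suppose that $\mathcal U$ is
totally bounded in the norm $\|\varphi\|_1=\frac1{2\pi}\int|\varphi|$. Let
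$T_n(\varphi)$ be the Toeplitz matrix of $\varphi$, and let
$\cF_n=\{(0,I_n+T_n(\varphi)):\varphi\in\mathcal U\}$. Then, for every $\alpha$,
\begin{equation}\label{stat}
-\lim_{n\to\infty}\frac1n\ln\beta(\alpha,\cF_n)=\inf_{\varphi\in\mathcal U}d(\varphi),
\qquad
d(\varphi)=\frac1{4\pi}\int_{-\pi}^{\pi}
\Bigl[\ln(1+\varphi)-\frac{\varphi}{1+\varphi}\Bigr]d\omega .
\end{equation}
So such a set can be replaced by $\varphi_0\in\mathcal U$ exactly when
$\varphi_0$ minimizes $d$. The dominance condition of \cite{ZP} is not needed.

To prove \eqref{stat}, note that $n^{-1}D((0,I_n+T_n(\varphi)))\to d(\varphi)$ by
Szeg\H o's theorem \cite{GS}. By Theorem~\ref{T3}, it remains to show that
$\liminf n^{-1}D(\cF_n)\ge\inf d$. Let $F=(0,M)$ and $G=(0,V)$, where
$M=I_n+T_n(\psi)$ and $V=I_n+T_n(\varphi)$. Put $A=I_n-M^{-1}$, so that
$0\le A\le I_n$. Then
\[
2\ln\E\frac{q_G}{q_F}=\ln|I_n+AM|-\ln|I_n+AV| .
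\]
For $X\ge0$ the gradient of $X\mapsto\ln|I_n+AX|$ is
$A^{1/2}(I_n+A^{1/2}XA^{1/2})^{-1}A^{1/2}$, which has norm at most one. So the
right-hand side is at most the trace norm of $T_n(\varphi-\psi)$. Splitting
$\varphi-\psi$ into its positive and negative parts bounds this norm by
$n\|\varphi-\psi\|_1$.

Now cover $\mathcal U$ by $N$ balls of radius $\eps$ with centres
$\psi_j\in\mathcal U$. By Jensen's inequality, the corresponding parts of $\cF_n$
satisfy $D(\cF_n^{(j)})\ge n\bigl(d(\psi_j)-\eps/2\bigr)-o(n)$. Apply
\eqref{union} with $L=1$, let $n\to\infty$, and then let $\eps\to0$.

\subsection{Covariance matrices with small eigenvalues}

Let $F_n=(a,I_n)$ with $\|a\|^2=2n$, so that $D(F_n)=n$. Fix
$\alpha,\eps\in(0,1)$.

\emph{Assumption {\rm II} cannot be weakened.} Choose $t$ so large that the event
$|\xi-t|\le\sqrt{2/\eps}$ has probability at most $\alpha/2$. Let $G_n$ have mean
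$(t,0,\dots,0)$ and covariance matrix
$\operatorname{diag}(1/(\eps n),1,\dots,1)$, and put $\cF_n=\{F_n,G_n\}$. Then
$L(\cF_n)=\eps n$ for large $n$. The detector
\[
\cD_{\rm LR}(F_n,\alpha/2)\cap\bigl\{|y_1-t|>\sqrt{2/\eps}\,\bigr\}
\]
has false alarm probability at most $\alpha$. Its miss probability is at most
$e^{-n+o(n)}$ under $F_n$ and at most $e^{-n}$ under $G_n$. So $\cF_n$ is
$\alpha$-replaceable. But (b) fails, because the uniform prior gives
\[
\frac{\Delta(\cF_n,F_n)}n\ge\frac{\E(r_{F_n}-r_{G_n})_+-\ln2}{n}
\ \longrightarrow\ \E\Bigl(1-\frac\eps2(\xi-t)^2\Bigr)_+>0 .
\]

\emph{The bound on $N_n$ in Corollary~{\rm\ref{C1}} cannot be weakened.} Let
$1\le L=L_n=o(n)$ and $k=\lceil\eps n/L\rceil$. Consider the $2^k$ pairs $G$ with
independent coordinates, of which the first $k$ are $\cN(\pm t,1/L)$ and the rest
are $\cN(0,1)$. For large $n$ there is $t=t_n\ge1$ such that $D(G)=n$ for all of
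them. Let $\cF_n$ consist of these pairs and $F_n$. Then
$L(\cF_n)\ln N_n\le\eps n$ for large $n$. The uniform prior on the $2^k$ pairs
and the convexity of $\ln\cosh$ give
\[
\Delta(\cF_n,F_n)\ge k\,\E\ln\cosh(Lt\xi)\ge\eps n\,\E\ln\cosh\xi .
\]
By Theorem~\ref{T1}, $\cF_n$ is not $\alpha$-replaceable.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{L2}]
Let $\cK$ be the closure, under convergence in $P$-probability, of the convex set
of all ratios $q_\pi/p$. It is convex. Its elements satisfy $X\ge0$ and, by
Fatou's lemma, $\E X\le1$. Let $u(x)=\ln x$ in part 1) and $u(x)=x^s$ in part 2).
Since $u(x)=o(x)$ as $x\to\infty$, the family $\{u(X)_+:X\in\cK\}$ is uniformly
integrable. Hence $\E u(X)$ is upper semicontinuous on $\cK$. It is continuous
along sequences for which $u(X_k)$ has a common integrable lower bound.

It follows that the supremum of $\E u(X)$ over $\cK$ equals its supremum over the
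ratios $q_\pi/p$. In part 2) this is immediate. In part 1), let
$X_k=q_{\pi_k}/p\to X$, and let $Y=q_G/p$ with $G\in\cF$. For $0<t<1$,
\[
\E\ln X+\ln(1-t)\le\E\ln\bigl((1-t)X+tY\bigr)
=\lim_{k\to\infty}\E\ln\bigl((1-t)X_k+tY\bigr)\le-D(\cF),
\]
and we let $t\to0$.

By Koml\'os's theorem \cite{Komlos}, every sequence bounded in $L^1$ has a
subsequence whose arithmetic means converge almost surely to an integrable limit.
Apply it to a maximizing sequence. By concavity and upper semicontinuity, the
supremum is attained at some $X\in\cK$. Put $g=pX$.

For $Y=q_G/p$ with $G\in\cF$ and for $t>0$, we have $(X+tY)/(1+t)\in\cK$. Hence
$\E[u(X+tY)-u(X)]$ is at most $\ln(1+t)$ in part 1), and at most $((1+t)^s-1)Z$
in part 2). The integrand is nonnegative. Dividing by $t$ and applying Fatou's
lemma as $t\downarrow0$, we get $\E(Y/X)\le1$ and $\E(YX^{s-1})\le Z$,
respectively. In particular, $X>0$ almost surely. These are the required
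inequalities.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L4}]
The upper bound is Chernoff's inequality. We prove the lower bound in two steps.

\emph{Step 1.} Let $\zeta$ be a polynomial of degree at most two with
$\E\zeta=0$ and $\E\zeta^2=1$. We show that
\begin{equation}\label{small}
P\{0\le\zeta\le\eps\}\ge2^{-18}\eps^2,\qquad0<\eps\le1/16 .
\end{equation}
After a rotation, $\zeta=\sum_i[u_i(\xi_i^2-1)+v_i\xi_i]$, where
$\sum_i(2u_i^2+v_i^2)=1$. Then
\[
\E\|\nabla\zeta\|^2=\sum_i(4u_i^2+v_i^2)\le2,\qquad
\E\zeta^4=3+48\sum_i(u_i^4+u_i^2v_i^2)\le15 .
\]
By H\"older's inequality, $\E|\zeta|\ge(\E\zeta^4)^{-1/2}\ge1/4$, so
$\E\zeta_+=\E\zeta_-\ge1/8$. By the Cauchy--Schwarz inequality,
$\E\zeta_-\le P\{\zeta<0\}^{1/2}$ and $\E\zeta_+\le\eps+P\{\zeta>\eps\}^{1/2}$.
Thus both probabilities are at least $2^{-8}$. Consequently, the function
$\varphi=\min\{\zeta_+,\eps\}$ satisfies $\E|\varphi-\E\varphi|\ge2^{-8}\eps$.

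The Maurey--Pisier inequality \cite{Pisier} states that
$\E|\varphi-\E\varphi|\le\sqrt{\pi/2}\;\E\|\nabla\varphi\|$ for bounded locally
Lipschitz $\varphi$. In our case
$\E\|\nabla\varphi\|\le(2P\{0\le\zeta\le\eps\})^{1/2}$, and \eqref{small}
follows. By an affine change of variables, \eqref{small} holds with any
nondegenerate Gaussian measure in place of $P$.

\emph{Step 2.} If $\gamma\le\E_Qr$, then $J=0$ by Jensen's inequality, and the
bound follows from \eqref{small} with $\eps=1/16$.

Let $\gamma>\E_Qr$, and put $\Lambda(s)=\ln\E_Qe^{sr}$. On $s\ge0$ this function
is finite exactly on an interval $[0,s_0)$, where $0<s_0\le\infty$. As
$s\uparrow s_0$, we have $s\gamma-\Lambda(s)\to-\infty$. For finite $s_0$ this
follows from Fatou's lemma, and for $s_0=\infty$ from $Q\{r>\gamma\}>0$. So the
supremum defining $J$ is attained at some $s\in(0,s_0)$, and there
$\Lambda'(s)=\gamma$.

Let $d\widetilde Q=e^{sr-\Lambda(s)}dQ$ and $Y=s(r-\gamma)$. The measure
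$\widetilde Q$ is a nondegenerate Gaussian measure, and
\[
\ln\frac{d\widetilde Q}{dQ}=Y+J,\qquad\E_{\widetilde Q}Y=0,\qquad
D(\widetilde Q\|Q)=J .
\]
Choose affine coordinates in which $\widetilde Q=P$. Then $Q=Q_F$ for some pair
$F$, with $r_F=Y+J$ and $D(F)=J$. Since $l-1-\ln l\ge l/2-1$, the first formula
in \eqref{var} gives $L(F)\le2+4J$. The second then gives
$\sigma^2:=\Var Y\le8(1+J)^2$. Apply \eqref{small} to $\zeta=Y/\sigma$ with
$\eps=1/(16(1+J))$. Since $\eps\sigma\le1$, we obtain
\[
Q\{r\ge\gamma\}=e^{-J}\E\bigl[e^{-Y};\,Y\ge0\bigr]
\ge e^{-J-1}P\{0\le Y\le1\}\ge2^{-26}(1+J)^{-2}e^{-J-1}.\qedhere
\]
\end{proof}

\end{document}
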